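# Zero-temperature Monte Carlo dynamics of the spherical Sherrington–Kirkpatrick model: the exact relaxation law and the range of validity of the closed equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the zero-temperature Metropolis dynamics of the spherical Sherrington–Kirkpatrick model with $N$ spins up to times $\exp(N^{1-\delta})$, for any $\delta>0$. We prove that the closed equation of Bonilla, Padilla, Parisi and Ritort describes the chain up to time $t$, with vanishing relative error, if and only if $\log t=o(N^{2/3})$. In this range the parameter left undetermined by their adiabatic approximation equals $\mu^*=4\rho/(\rho+\sqrt{\rho^2+24})$, where $\rho$ is the size of the moves, and the correlation function ages in the variable $\log t'/\log t$. At $\log t\asymp N^{2/3}$ the energy obeys a Riccati equation driven by the Airy point process. At later times the system relaxes like a harmonic oscillator, with $\mu^*=2$.

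## I. Introduction

A system can relax slowly without crossing energy barriers, because the moves that lower its energy become rare. Bonilla, Padilla, Parisi and Ritort [1] found a solvable example in the Monte Carlo dynamics of the spherical Sherrington–Kirkpatrick (SK) model. Taking $N\to\infty$ at fixed time, they derived a closed equation for a generating function. At positive temperature its long-time behavior is that of Langevin dynamics in rescaled time. At zero temperature the acceptance rate tends to zero and this correspondence is lost.

The zero-temperature case was treated in [1] by an adiabatic approximation. It predicts an excess energy of order $1/\log t$ and contains a parameter $\mu^*$ that was measured numerically. The authors asked for a derivation of the approximation, for the dependence of $\mu^*$ on the size of the moves, and for the long-time behavior of the correlation function. The related model of identical harmonic oscillators, whose energy obeys an autonomous equation, was solved in [2]; see also the review [3].

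Much more is known about Langevin dynamics. It was solved by Cugliandolo and Dean [4], and aging was proved by Ben Arous, Dembo and Guionnet [5]. Fyodorov, Perret and Schehr [6] found a finite-size crossover in the gradient flow at times of order $N^{2/3}$, which was studied further in [7]. For Metropolis chains out of equilibrium, limit theorems were proved by Jourdain, Lelièvre and Miasojedow [8] and by Kuntz, Ottobre and Stuart [9]. These concern other target measures and positive temperature, and they take the limit at bounded times.

Here we answer the three questions of [1], and we do so for the chain at finite $N$, on stretched exponential time scales. This also shows exactly when the closed equation ceases to hold and what replaces it. We use the generating function of [1] and the linearization familiar from the Langevin problem [4,5]. The main new step is a proof of a corrected adiabatic relation, in which the excess energy is the sum of a thermal part and a coarsening part of the same order.

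Section II recalls the closed equation and states the result. Section III derives equations for the chain at finite $N$, and Section IV analyzes them. Section V contains the conclusions. Three technical proofs are given in the Appendices.

## II. The closed equation and the main result

### A. A reminder

Let $J$ be a symmetric $N\times N$ matrix with zero diagonal and independent $\mathcal N(0,1/N)$ entries above the diagonal. Its eigenvalues are $\lambda_1>\dots>\lambda_N$. The Hamiltonian on the sphere $|\sigma|^2=N$ is $\mathcal H=-\frac12\sigma\cdot J\sigma$.

Fix $\rho>0$. The initial configuration is uniform and independent of $J$. A move proposes
$$\sigma'=\sqrt N\,\frac{\sigma+\rho G/\sqrt N}{|\sigma+\rho G/\sqrt N|},$$
where $G$ is a fresh standard Gaussian vector, and it is accepted if it lowers $\mathcal H$. This is the update simulated in [1]. Let $\sigma(t)$ be the configuration after $\lfloor Nt\rfloor$ attempts, and put
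$$g_N(x,t)=\frac{\sigma\cdot e^{xJ}\sigma}{N},\qquad e_N(t)=\frac{\mathcal H}{N}+\frac{\lambda_1}2,$$
$$B_N(t)=\frac{|J\sigma|^2}{N}-\frac{4\mathcal H^2}{N^2},\qquad C_N(t,t')=\frac{\sigma(t)\cdot\sigma(t')}N.$$
Thus $e_N$ is the energy per spin above the ground state.

Write $\langle\!\langle\cdot\rangle\!\rangle$ for the semicircle average on $[-2,2]$. Write $\varphi$ and $\bar\Phi$ for the standard Gaussian density and upper tail. At zero temperature the closed equation of [1] is
$$\partial_tg=a\,(\partial_xg+2Eg)+\rho^2A\,\big(\langle\!\langle e^{x\lambda}\rangle\!\rangle-g\big),\qquad g(x,0)=\langle\!\langle e^{x\lambda}\rangle\!\rangle,\tag{1}$$
where
$$E=-\tfrac12\partial_xg(0,t),\quad B=\partial_x^2g(0,t)-4E^2,\quad r=-\frac{\rho E}{\sqrt B},\quad A=\bar\Phi(r),\quad a=\frac{2\rho\varphi(r)}{\sqrt B}.$$
We consider classical solutions for which $g(\cdot,t)$ is the Laplace transform of a probability measure on $[-2,2]$ with variance $B(t)>0$. The adiabatic parameter is
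$$\mu^*=\lim_{t\to\infty}\frac{-B}{2E(1+E)}.$$

### B. Statement of the result

Let
$$p=\tfrac12\Big(1+\sqrt{1+24/\rho^2}\Big),\qquad\text{so that}\quad p(p-1)=6/\rho^2.$$
Let $0=\ell_1<\ell_2<\cdots$ be the distances of the points of the Airy$_1$ process from its top point. Let $\gamma_k$ be independent standard Gaussians, independent of that process. Define
$$h(\tau)=\frac{\sum_k\gamma_k^2\ell_ke^{-\tau\ell_k}}{\sum_k\gamma_k^2e^{-\tau\ell_k}},$$
and consider the problem
$$f'=-\frac4{\rho^2}(f-h)^2\quad(\tau>0),\qquad \lim_{\tau\downarrow0}\tau f(\tau)=\frac{\rho^2p^2}4.\tag{2}$$

**Theorem.** *Fix $\rho>0$ and $\kappa\ge1$, and let $t_N\ge1$ be deterministic.*

**(a)** *Equation (1) has a unique solution, defined for all $t\ge0$. As $t\to\infty$,*
$$(1+E(t))\log t\to\frac{\rho^2p}8,\qquad B(t)\log t\to\frac{\rho^2}2.$$
*In particular,*
$$\mu^*=\frac2p=\frac{4\rho}{\rho+\sqrt{\rho^2+24}}.$$

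**(b)** *The quantity*
$$\sup_{t\le t_N}\left(\Big|\frac{e_N(t)}{1+E(t)}-1\Big|+\Big|\frac{B_N(t)}{B(t)}-1\Big|+\sup_{0\le x\le1}|g_N(x,t)-g(x,t)|\right)$$
*tends to zero in probability if and only if $\log t_N=o(N^{2/3})$.*

**(c)** *If $1\ll\log t_N\ll N^{2/3}$, then in probability*
$$e_N(t_N)\log t_N\to\frac{\rho^2p}8,\quad B_N(t_N)\log t_N\to\frac{\rho^2}2,\quad C_N(t_N,t_N^\kappa)\to\Big(\frac{2\sqrt\kappa}{1+\kappa}\Big)^{3/2}.$$

**(d)** *Almost surely, (2) has a unique solution. Put $\tau_L=\inf\{\tau>0:f(\tau)-h(\tau)<\rho^2/(4L)\}$. For every $L>0$ outside a deterministic countable set, if $N^{-2/3}\log t_N\to L$, then $e_N(t_N)\log t_N$ converges in law to $Lf(\tau_L)/2$.*

**(e)** *If $N^{2/3}\ll\log t_N\le N^{1-\delta_0}$ for some $\delta_0>0$, then in probability*
$$e_N(t_N)\log t_N\to\frac{\rho^2}8,\quad B_N(t_N)\log t_N\to\frac{\rho^2}2,\quad C_N(t_N,t_N^\kappa)\to1.$$

For $\rho=0.1,\,1,\,5$, part (a) gives $\mu^*=0.08,\ 2/3,\ 5/3$. The values obtained in [1] by numerical integration were $0.087,\ 0.72,\ 1.65$.

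Throughout the proof we fix $0<\delta<1/6$, with $\delta\le\delta_0/3$ in case (e).

### C. The spectrum near its edge

We use the following known facts. In the first two, $\chi>0$ is arbitrary and the statement holds with probability tending to one.

1. Each $\lambda_k$ is within $N^{-2/3+\chi}\min(k,N+1-k)^{-1/3}$ of its semicircle quantile [10, Theorem 3.3].
2. Restoring the diagonal of the Gaussian orthogonal ensemble (GOE) moves each $\lambda_k$, $k\le N^{1/20}$, by at most $N^{-1+\chi}$ [10, Proposition A.1].
3. For the GOE, the variables $\alpha_k=N^{2/3}(\lambda_k-2)$ converge jointly to the Airy$_1$ process, which is simple. Moreover, for $2\le k\le N^{2/5}$,
$$\mathbb E\big[\mathbf 1_{\alpha_k\le-C_1}\,|\alpha_k+(3\pi k/2)^{2/3}|\big]\le Ck^{-1/3}\log^2k$$
([10, Section 6], restated in [11, Section 2.2]).

Put $y_k=\lambda_1-\lambda_k$. Then $(N^{2/3}y_k)_k$ converges in law to $(\ell_k)_k$. Also, for each $\chi>0$,
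$$\lim_{K\to\infty}\limsup_N\mathbb P\Big(\max_{K\le k\le N/K}\Big|\frac{y_k}{(3\pi k/2N)^{2/3}}-1\Big|>\chi\Big)=0.\tag{3}$$
For $k\le N^{1/20}$, this follows from Markov's inequality at the squares $k=l^2$ and monotonicity in $k$. (By the Airy convergence, the indicators equal one for all $k\ge K$ with probability close to one.) For larger $k$ it follows from fact 1.

We take limits in the following way. To prove convergence in probability or in law, it suffices to extract from every subsequence a further one along which it holds. The proof uses countably many statements saying that a random variable is tight, tends to zero in probability, or converges in law. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and couple the systems of different sizes so that all these variables converge almost surely. We then argue *for a fixed realization*. Constants may depend on the realization but not on $N$, and the conclusions hold for all sequences of times at once.

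For a fixed realization, $y_k\asymp(k/N)^{2/3}$ for $2\le k\le N$. Define, for $j=0,1,2$,
$$W_j(s)=\frac1N\sum_iy_i^je^{-sy_i},\qquad W_j^\infty(s)=\langle\!\langle(2-\lambda)^je^{-s(2-\lambda)}\rangle\!\rangle,$$
$$R(s)=R_0(s)=(1+s)^{-3/2}+\frac1N,\qquad R_1(s)=R_2(s)=\frac{R(s)}{1+s}.$$
Then $W_j\to W_j^\infty$ locally uniformly. Comparing sums with integrals and using (3), we get
$$cR\le W_0\le CR,\qquad W_j(s)\le C(1+s)^{-3/2-j}\quad(j=1,2),\tag{4}$$
$$W_j(s)\sim\pi^{-1}\Gamma(j+\tfrac32)\,s^{-3/2-j}\qquad(1\ll s\ll N^{2/3}).\tag{5}$$

## III. The Monte Carlo chain at finite $N$

In this section and in Appendices A and B, constants are deterministic and we condition on $J$. We assume that $y_N\le5$, that $|\lambda_1-2|\le\frac12$, that no unit interval contains more than $N/2$ eigenvalues, and that (4) holds with constants $(\log N)^{\pm1}$. This event has probability tending to one.

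### A. The distribution of an accepted move

Write $u=\sigma/\sqrt N$ in the eigenbasis of $J$, and set
$$\varepsilon=\sum_iy_iu_i^2=2e_N,\qquad v_i=(\varepsilon-y_i)u_i,\qquad d_i=\frac\rho N(\varepsilon-y_i).$$
From now on $B$, $r$ and $A$ refer to the finite system:
$$B=|v|^2=B_N,\qquad q=\tfrac\rho2(\lambda_1-\varepsilon),\qquad r=q/\sqrt B.$$
The proposed move lowers $\varepsilon$ by exactly
$$\frac{2\rho}N\,\frac{Q}{|u+\rho G/N|^2},\qquad Q=v\cdot G+\tfrac12\sum_id_iG_i^2.\tag{6}$$
Since $\operatorname{tr}J=0$, we have $\mathbb EQ=-q$.

Let $A=\mathbb P(Q>0)$, and let $\theta$ be the density of $Q$ at zero divided by $A$. Let $\mathbb E_+$ denote expectation given $Q>0$. Put
$$\eta=\frac{2\rho\theta}N,\qquad T=\frac\rho{2\theta},\qquad \xi=G-\mathbb E_+G,\qquad H=\varphi/\bar\Phi.$$
Note that $\eta T=\rho^2/N$. On $[-1,\infty)$ we have $H(r)\asymp r+2$ and $H'=H(H-r)\asymp1$. As $r\to\infty$, $H(r)\sim r$ and $H'(r)\to1$.

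The next lemma, proved in Appendix A, says that an accepted move resembles a Langevin step at temperature $T$, even when acceptance is very rare.

**Lemma 1.** *Uniformly over configurations with $B\ge N^{-1+\delta}$ and $r\ge-1$:*

1. $\theta\sim H(r)/\sqrt B$, $\ \mathbb E_+Q\sim H'(r)/\theta$, $\ \mathbb E_+Q^k\le C_k\theta^{-k}$, *and* $\log A=\log\bar\Phi(r)+o(1+r^2)$.
2. $\mathbb E_+[u_i+\rho G_i/N]=\Lambda_iu_i$, *where* $\Lambda_i=1+O(\eta)$ *and* $\Lambda_i/\Lambda_1=\exp[-\frac12\eta y_i(1+O(\eta))]$.
3. $\mathbb E_+\xi_i\xi_l=\delta_{il}(1+O(\eta))+O(|v_iv_l|/B)$. *Also* $|\mathbb E_+G|\le C\sqrt N$, *and* $\mathbb E_+|w\cdot\xi|^k\le C_k|w|^k$ *for every vector* $w$.

In particular $T\asymp B/(q+2\sqrt B)$. Since $B\le5\varepsilon$, and $q\ge\rho/4$ when $\varepsilon\le1$, it follows that
$$cB\le T\le C\varepsilon,\qquad \eta\le CN^{-\delta},\qquad T\sim B/2\ \text{ if }\varepsilon\to0.\tag{7}$$

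### B. Equations for the one-time and two-time quantities

Number the accepted moves by $n$, and define a clock by $s_0=0$, $s_{n+1}=s_n+\eta_n$. Define a positive multiple $X(n)$ of $u(n)$ by
$$X(0)=u(0),\qquad X(n+1)=\Lambda_1^{-1}\big(X(n)+|X(n)|\,\rho G/N\big).$$
Put $Z=|X|^2$ and $F=TZ$. By Lemma 1,
$$X_i(n+1)=\pi_iX_i(n)+b\,\xi_i,\qquad \pi_i=e^{-\eta y_i(1+O(\eta))/2},\qquad b^2=\frac{\eta F}N(1+O(\eta)).\tag{8}$$

Let $n_*$ be the first index at which one of the inequalities
$$B\ge N^{-1+\delta},\quad r\ge-1,\quad Z\le R(s)\log N,\quad \varepsilon\le\frac{\log N}{1+s},\quad s\le N^{1-2\delta}\tag{9}$$
fails, and put $s_*=s_{n_*}$. We regard all quantities as functions of $s$, constant on $[s_n,s_{n+1})$. Then
$$n\rho^2/N=\int_0^{s_n}T\,ds,\tag{10}$$
so $n_*\le CN\log^2N$.

The unnormalized generating functions are
$$U_j(s,x)=\sum_iy_i^je^{-xy_i}X_i(s)^2,\qquad U_j(s)=U_j(s,0).$$
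They give
$$Z=U_0,\qquad \varepsilon=U_1/Z,\qquad B=U_2/Z-\varepsilon^2,\qquad g_N=e^{x\lambda_1}U_0(s,x)/Z.$$

At late times only a few modes survive, and the noise they received early on does not average out. We therefore restart the equations at $\hat s$, the first clock value $s_n\ge N^{1/4}$. Put
$$\mathcal W_j(s)=\sum_iy_i^je^{-(s-\hat s)y_i}X_i(\hat s)^2.$$
Let $(s^\circ,I_j)=(0,W_j)$ if $s\le\sqrt N$, and $(s^\circ,I_j)=(\hat s,\mathcal W_j)$ otherwise.

**Lemma 2.** *With probability tending to one, simultaneously for $0\le s\le s'\le s_*$, $0\le x\le N$ and $j=0,1,2$,*
$$\varepsilon(s)-\varepsilon(s')=\int_s^{s'}D+O\Big(\frac{N^{-\delta/3}}{1+s}\Big),\qquad D=\frac{\mathbb E_+Q}{\theta}\sim\frac4{\rho^2}H'(r)T^2,\tag{11}$$
$$U_j(s,x)=I_j(s+x)+\int_{s^\circ}^sF(w)W_j(s+x-w)\,dw+O\big(N^{-\delta/3}R_j(s)\big),\tag{12}$$
$$X(s)\cdot X(s')=U_0\big(s,\tfrac12(s'-s)\big)+O\big(N^{-\delta/3}R(s)\big).\tag{13}$$

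The proof is in Appendix B.

The quantity $q$ increases along the chain, and its initial value is of order $N^{-1/2}$ in probability. We may therefore assume that the second condition in (9) holds whenever the first does.

## IV. Analysis of the dynamical equations

We now argue for a fixed realization. For $s>\sqrt N$ we need the following description of $\mathcal W_j$. In it, $\Omega=1+\int_0^\infty F^\infty$, where $F^\infty$ is the deterministic limit of $F$ found in Subsection A.

**Lemma 3.** *The coupling can be chosen, together with $(\ell_k,\gamma_k)_k$, so that the $\mathcal W_j$ satisfy the bounds (4) on $[\sqrt N,2N]$, and for sequences $s$ in this interval*
$$\begin{aligned}
&\mathcal W_j(s)\sim\Omega W_j(s)&&\text{if }s\ll N^{2/3},\\
&N^{1+2j/3}\mathcal W_j(s)\to\Omega\textstyle\sum_k\gamma_k^2\ell_k^je^{-\tau\ell_k}&&\text{if }sN^{-2/3}\to\tau\in(0,\infty),\\
&N\mathcal W_0(s)\to\Omega\gamma_1^2&&\text{if }s\gg N^{2/3}.
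\end{aligned}$$

Subsections A–D concern $s\le\bar s$ and are applied twice. The first time, $\bar s=\min(s_*,\sqrt N)$ and Lemma 3 is not used. Appendix C deduces Lemma 3 from the conclusions of this first application. The second time, $\bar s=s_*$.

### A. Finite times

Fix $S$ and consider $s\le\min(S,\bar s)$. Put $\tilde U_j=W_j+F*W_j$, so that $U_j=\tilde U_j+o(1)$ by (12). Since $F\le CZ$, Gronwall's inequality bounds $Z$. Hence the $\tilde U_j$ are uniformly Lipschitz.

The $\tilde U_j$ are the moments of a measure that dominates $N^{-1}\sum_ie^{-sy_i}\delta_{y_i}$. Therefore
$$\tilde U_0\ge c_S,\qquad \tilde U_0\tilde U_2-\tilde U_1^2\ge W_0W_2-W_1^2\ge c_S.$$
So $B$ is bounded below, no condition in (9) can fail, and $s_*\to\infty$.

By Lemma 1, every subsequential limit solves
$$U_j^\infty=W_j^\infty+F^\infty*W_j^\infty,\qquad F^\infty=U_0^\infty\,\frac{\rho\sqrt B}{2H(r)},\tag{14}$$
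where $B$ and $r$ are computed from the $U_j^\infty$ with $\lambda_1=2$. The last expression is locally Lipschitz where $U_0^\infty>0$ and $B>0$. Gronwall's inequality gives uniqueness, and hence locally uniform convergence to the solution of (14).

System (14) is equivalent to (1). Given a solution of (1), set
$$ds=a\,dt,\qquad T=\rho^2A/a,\qquad \varepsilon=2(1+E),\qquad Z=\exp\int(T-\varepsilon)\,ds.$$
Then $U=Ze^{-2x}g$ satisfies $\partial_sU=\partial_xU+TZ\,W_0^\infty(x)$, and integration along characteristics gives (14). Conversely, given a solution of (14), the same formula defines $U$ and hence a solution $g$, with $t=\rho^{-2}\int_0^sT/A$. This integral diverges as $s\to\infty$, by (7) and the bound (21) below. Thus (1) has a unique global solution.

### B. Orders of magnitude

We claim that, uniformly on $[0,\bar s]$,
$$Z\asymp R,\qquad \varepsilon\asymp\frac1{1+s},\qquad F\le CR_1.\tag{15}$$

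By (11), $\int_0^{\bar s}T^2\le C$. On bounded intervals, $\tilde U_0'=F-\tilde U_1$ gives $(\log\tilde U_0)'=T-\varepsilon+o(1)$. Since $\varepsilon$ decreases, for fixed $S\ge1$ and large $N$ we get
$$S\varepsilon(S)\le\int_0^ST-\log W_0(S)+o(1)\le C\sqrt S.$$
Hence $T\le CS^{-1/2}$ after time $S$.

Let $M=\sup_{s\le\bar s}Z/R$. Since $R*R\le CR$ on $[0,N]$, equation (12) gives $M\le C_S+CS^{-1/2}M$. Taking $S$ large bounds $M$. The lower bound on $Z$ follows from (12) and $I_0\ge cR$.

Next use (12) with $j=1$ and split the integral at $s/2$. As $\int_0^{\bar s}F\le C\int_0^NR\le C$, we obtain
$$\varepsilon(s)\le\frac C{1+s}+C\int_{s/2}^sT(w)W_1(s-w)\,dw.$$
Integrate over $[S/2,S]$, where now $4\le S\le\bar s$. Using $\int W_1\le1$, the Cauchy–Schwarz inequality and (11),
$$S\varepsilon(S)\le C+C\int_{S/4}^ST\le C+C\sqrt{S\varepsilon(S/4)}.$$
Thus $M'=\sup_{s\le\bar s}s\varepsilon(s)$ satisfies $M'\le C+C\sqrt{M'}$ and is bounded. Together with (7), this also bounds $F$.

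Finally, let $\tilde\varepsilon(s)=\varepsilon(\bar s)+\int_s^{\bar s}D$. By (11), it differs from $\varepsilon$ by $o(1)/(1+s)$, and
$$\tilde\varepsilon'\ge-C\big(\tilde\varepsilon+o(1)/(1+s)\big)^2.$$
For small $c$, the function $c/(1+s)$ is a strict subsolution and starts below $\tilde\varepsilon$. So $\tilde\varepsilon\ge c/(1+s)$, which completes the proof of (15).

### C. The adiabatic relation

Let $P_j=\Omega W_j$ on $[0,\sqrt N]$ and $P_j=\mathcal W_j$ beyond. The constant $\Omega$ is finite by (15). We show that, for every sequence $S\to\infty$ with $S\le\bar s$,
$$\varepsilon(S)=\frac{B(S)}2+\frac{P_1(S)}{P_0(S)}+o(1/S).\tag{16}$$
The first term is the thermal part. The second has the form found for the excess energy of gradient flow [4,6].

We begin with the contribution of the distant past to (12):
$$I_j(S)+\int_{s^\circ}^{S/2}F(w)W_j(S-w)\,dw=P_j(S)+o(R_j(S)).\tag{17}$$
Indeed, $W_j(S-w)\le CR_j(S)$ in this range, and $\int_K^{\bar s}F\le CK^{-3/2}+o(1)$. If $S>\sqrt N$, the integral is therefore negligible. If $S\le\sqrt N$, then (5) and $F\to F^\infty$ show that it is asymptotic to $(\Omega-1)W_j(S)$.

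For $j=0$, the integral over $[S/2,S]$ is at most $CR_1(S)\int_0^SR=o(R(S))$. The same argument applies with the shift $x$, and gives
$$U_0(S,x)=P_0(S+x)+o(R(S))\qquad(x=O(S),\ x\le N).\tag{18}$$
In the first application only $x=0$ is needed.

For $j=1$ the recent past contributes, and we must show that $F$ is locally constant. Set
$$\Psi_N(w)=\frac{U_2(S-w)}{2R_1(S)}\,\mathbf 1_{0\le w\le S/2}.$$
These functions are bounded, because $U_2\le5\varepsilon Z$. By (7) and $ZB=U_2-Z\varepsilon^2$,
$$F(S-w)=R_1(S)\big(\Psi_N(w)+o(1)\big)$$
uniformly for $0<w\le S/2$. In (12) with $j=2$, the term $I_2$ and the times before $S/2$ contribute $O(S^{-7/2})=o(R_1(S))$. Hence, for each fixed $w\ge0$,
$$\Psi_N(w)=\tfrac12\int_0^\infty\Psi_N(w+w')W_2(w')\,dw'+o(1).$$

By (4), $W_j\to W_j^\infty$ in $L^1$ for $j=1,2$. Take a weak-$*$ convergent subsequence of $\Psi_N$ in $L^\infty$. The last equation shows that it converges at every point to a bounded function satisfying
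$$\Psi(w)=\int_0^\infty\Psi(w+w')k(w')\,dw',\qquad k=\tfrac12W_2^\infty.$$
The kernel $k$ is a probability density, since $\langle\!\langle2-\lambda\rangle\!\rangle=2$. It is bounded and has finite variance.

We conclude as in the Choquet–Deny theorem. Iterating the equation gives
$$|\Psi(w)-\Psi(0)|\le\|\Psi\|_\infty\,\|k^{*n}(\cdot-w)-k^{*n}\|_1,$$
and the right side tends to zero by the local central limit theorem. So $\Psi$ is constant. This holds for every subsequential limit, and $\int W_1^\infty=1$. Therefore
$$\int_0^{S/2}F(S-w)W_1(w)\,dw=R_1(S)\big(\Psi_N(0)+o(1)\big)=\tfrac12Z(S)B(S)+o(R_1(S)).$$
Add (17) and divide by $Z(S)\sim P_0(S)$. This proves (16).

### D. The three regimes

Let $S\to\infty$ with $S\le\bar s$ and $SN^{-2/3}\to\tau_0\in[0,\infty]$. By monotonicity and (15), along a subsequence $S\varepsilon(Sw)$ converges to a function $\hat\varepsilon(w)\asymp1/w$ on $(0,1]$. By (5) and Lemma 3,
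$$\frac{SP_1(Sw)}{P_0(Sw)}\to\hat h(w)=\begin{cases}3/(2w),&\tau_0=0,\\ \tau_0h(\tau_0w),&0<\tau_0<\infty,\\ 0,&\tau_0=\infty.\end{cases}$$
Here $\varepsilon\to0$, so $r\to\infty$ and $T\sim B/2$. Bounded convergence in (11), together with (16), yields
$$\hat\varepsilon'=-\frac4{\rho^2}(\hat\varepsilon-\hat h)^2,\qquad \hat\varepsilon\ge\hat h.\tag{19}$$

*The cases $\tau_0=0$ and $\tau_0=\infty$.* Write $\hat h=d/w$, with $d=3/2$ or $d=0$. The function $\psi=w\hat\varepsilon$ satisfies
$$\frac{d\psi}{d\log w}=\psi-\frac4{\rho^2}(\psi-d)^2$$
for all $\log w\le0$. It stays in a compact subset of $\{\psi>0,\ \psi\ge d\}$. On this set the right side has exactly one zero, and is positive below it and negative above it. Any other solution leaves the compact set backward in time, so $\psi$ equals this zero. The zero is $\rho^2p^2/4$ for $d=3/2$ and $\rho^2/4$ for $d=0$.

*The case $0<\tau_0<\infty$.* The function $f(\tau)=\hat\varepsilon(\tau/\tau_0)/\tau_0$ solves the differential equation in (2) on $(0,\tau_0]$. It also satisfies the condition at zero. Otherwise a diagonal choice would give a sequence $1\ll S'\ll N^{2/3}$ contradicting the case $\tau_0=0$. For the same reason $\tau h(\tau)\to3/2$ as $\tau\downarrow0$.

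The difference $\Delta$ of two solutions of (2) thus satisfies $\Delta'=-(2p+o(1))\Delta/\tau$ as $\tau\downarrow0$. Since $\Delta=o(1/\tau)$ and $2p>1$, it vanishes. This proves uniqueness.

Also $h'<0$, because $-h'$ is a nonzero variance. At a zero of $f-h$ we would have $(f-h)'>0$, contradicting $f\ge h$ just to its left. So $f>h$.

We have proved that
$$\Big(S\varepsilon(S),\frac{SB(S)}2\Big)\to\begin{cases}\big(\rho^2p^2/4,\ \rho^2p/4\big),&\tau_0=0,\\ \big(\tau_0f(\tau_0),\ \tau_0(f-h)(\tau_0)\big),&0<\tau_0<\infty,\\ \big(\rho^2/4,\ \rho^2/4\big),&\tau_0=\infty.\end{cases}\tag{20}$$
All these limits are positive. Every sequence of times has a subsequence covered either by (20) or by Subsection A. Hence
$$B(s)\ge c/(1+s)\qquad(0\le s\le\bar s).\tag{21}$$

By (15) and (21), none of the first four conditions in (9) fails on $[0,\bar s]$, endpoint included. The first application therefore gives $s_*>\sqrt N$, and the second gives $s_*>N^{1-2\delta}$. In particular, $f$ exists on $(0,\infty)$.

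### E. Return to Monte Carlo time

Given the accepted moves, the numbers of attempts spent in the successive configurations are independent geometric variables. We write them as $\lceil\mathcal E_n/|\log(1-A_n)|\rceil$, with independent standard exponentials $\mathcal E_n$. We include in the coupling two facts, each holding with probability tending to one.

- Every block of at least $\sqrt N$ consecutive $\mathcal E_n$, $n\le N^2$, has average in $[\frac12,2]$.
- For $n\le n_*$, the sum of the first $n$ geometric variables differs from $\sum_{k<n}A_k^{-1}$ by at most $N^{1/4}(\sum_{k<n}A_k^{-2})^{1/2}$. This follows from (B1).

Let $t(s)$ be the Monte Carlo time at which the configuration with clock value $s$ is entered. By the second fact and (10), $t(s)=\rho^{-2}\int_0^sT/A+o(1)$ on bounded intervals. Subsection A now shows that $g_N$, $e_N$ and $B_N$ converge to the solution of (1), locally uniformly in $t$.

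Now let $S\to\infty$ as in Subsection D. By Lemma 1 and (21), uniformly for $s\le S$,
$$\log(1/A)=r^2/2+o(S),\qquad r^2\le C(1+s).$$
By (10), there are $O(N\log S)$ accepted moves before $S$. There are at least $cN$ in each window $[wS,w'S]$ with fixed $0<w<w'\le1$. The first fact therefore gives
$$\min_{[wS,w'S]}\frac{r^2}2-o(S)\le\log t(S)\le\max_{[0,S]}\frac{r^2}2+o(S).$$
We have $r^2\sim\rho^2/B$, and (20) holds along every sequence. So $r(Sw)^2/(2S)$ converges to $\rho^2/[4(\hat\varepsilon-\hat h)(w)]$, locally uniformly on $(0,1]$. It follows that
$$\frac{\log t(S)}S\to\begin{cases}1/p,&\tau_0=0,\\ \mathcal L(\tau_0)/\tau_0,&0<\tau_0<\infty,\\ 1,&\tau_0=\infty,\end{cases}\qquad \mathcal L(\tau)=\sup_{\tau'\le\tau}\frac{\rho^2}{4(f-h)(\tau')}.\tag{22}$$

*Proof of (c) and (e).* Since $t(s)$ is monotone, (22) can be inverted. The clock value $S$ at time $t_N$ satisfies $S\sim p\log t_N$ in case (c), and $S\sim\log t_N$ in case (e). Equation (20) gives the limits of $e_N$ and $B_N$.

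The clock value at time $t_N^\kappa$ is $S'\sim\kappa S$. By (13) and (18),
$$C_N(t_N,t_N^\kappa)=\frac{P_0((S+S')/2)}{\sqrt{P_0(S)P_0(S')}}+o(1).$$
In case (c), $P_0(s)$ is asymptotic to a constant times $s^{-3/2}$. In case (e), it is asymptotic to $\Omega\gamma_1^2/N$. This gives both correlation limits.

*Proof of (d).* We have $\mathcal L(0+)=0$. Also $\mathcal L(\infty)=\infty$, because $f\le C/\tau$. The monotone function $L\mapsto\tau_L$ is the right-continuous inverse of $\mathcal L$. Outside a deterministic countable set of values $L$, it is almost surely continuous at $L$. For such $L$, (22) gives $SN^{-2/3}\to\tau_L$, and (20) gives $e_N(t_N)\log t_N\to Lf(\tau_L)/2$.

*Proof of (a).* Existence and uniqueness were shown in Subsection A. Suppose one of the two limits failed along $t_k\to\infty$. By convergence at fixed time, we could choose sizes $N_k$ growing so fast that $\log t_k\ll N_k^{2/3}$ and the same limit fails for the chain. This contradicts (c).

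*Proof of (b).* Suppose $\log t_N=o(N^{2/3})$. Any sequence $t_N'\le t_N$ has a subsequence that is bounded or tends to infinity. In the first case the discrepancy vanishes by locally uniform convergence. In the second, the limits in (a) and (c) agree, and both generating functions tend to $e^{2x}$. As we are arguing for a fixed realization, the supremum tends to zero.

Conversely, suppose that along a subsequence $\log t_N\ge cN^{2/3}$ and the supremum tends to zero in probability. Include this convergence in the coupling. By (22), $t(\tau N^{2/3})\le t_N$ eventually, for all small $\tau$. At these times $B/\varepsilon\to2/p$ by (a), so (20) gives $f-h=f/p$ near zero.

Then (2) forces $f=\rho^2p^2/(4\tau)$, and hence $h=3/(2\tau)$, near zero. But $h$ is real analytic on $(0,\infty)$ and decays exponentially at infinity. This is a contradiction. ∎

## V. Conclusions

The renormalization of the oscillator mass observed in [1] is explained by (16). Most modes are in equilibrium at the temperature $B/2$ generated by the accepted moves. The modes near the spectral edge keep coarsening, and they hold a fraction $1-1/p$ of the excess energy. When $\log t$ reaches order $N^{2/3}$, the discreteness of the spectrum ends the coarsening. The closed equation then fails, and after the crossover the oscillator value $\mu^*=2$ is recovered.

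Our results concern zero temperature and leading-order asymptotics. We have not treated the response function or times with $\log t$ of order $N$. At such times the quadratic term in (6) changes the covariance of an accepted move, and Lemma 1 has to be modified.

## Appendix A: The saddle point for an accepted move

We prove Lemma 1 by the classical saddle-point method. The moment generating function of $Q$ is
$$M(z)=\prod_i(1-zd_i)^{-1/2}\exp\frac{z^2v_i^2}{2(1-zd_i)}.$$
Under the weight $e^{zQ}/M(z)$, the $G_i$ are independent Gaussians with means $m_i(z)=zv_i/(1-zd_i)$ and variances $(1-zd_i)^{-1}$. The resulting formulas for polynomial moments extend analytically to complex $z$.

For $|z|\le C/B$ we have $|zd_i|=O(N^{-\delta})$, and
$$(\log M)''(z)=\sum_i\frac{v_i^2}{(1-zd_i)^3}+\frac12\sum_i\frac{d_i^2}{(1-zd_i)^2}=B\big(1+O(N^{-\delta})\big).$$
Choose $z_0>0$ with $(\log M)'(z_0)=2\sqrt B$. This shift from the saddle keeps the contour away from the origin. Then
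$$\zeta:=z_0\sqrt B=(r+2)\big(1+O(N^{-\delta})\big).$$
Put $z=z_0+i\omega/\sqrt B$. For bounded $\omega$, the ratio $M(z)/M(z_0)$ tends uniformly to $e^{2i\omega-\omega^2/2}$.

To bound the tails, put $\tilde d_i=d_i/(1-z_0d_i)$ and $\tilde v_i^2=v_i^2/(1-z_0d_i)^3$. Then
$$\frac{|M(z_0+iw)|}{M(z_0)}=\prod_i(1+w^2\tilde d_i^2)^{-1/4}\exp\Big(-\frac{w^2\tilde v_i^2}{2(1+w^2\tilde d_i^2)}\Big).$$
For $|w|\le N$ this is at most $e^{-cw^2B}$. For $|w|>N$ it is at most $e^{-cN}(1+cw^2/N^2)^{-N/8}$, because at least half of the $|d_i|$ are at least $\rho/(2N)$. Consequently, for every $k$,
$$\int(1+|\omega|)^k\Big|\frac{M(z)}{M(z_0)}-e^{2i\omega-\omega^2/2}\Big|\,d\omega\to0.\tag{A1}$$

Let $\Gamma_j$ be a sum of $j$ independent standard exponentials, with $\Gamma_0=0$. From (A1),
$$\frac1{2\pi i}\int\frac{M(z)}{z^j}\,dz=\frac{M(z_0)}{z_0^j\sqrt B}\Big(\mathbb E\varphi(2-\Gamma_j/\zeta)+o(1)\Big).\tag{A2}$$
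The expectation is a positive continuous function of $1/\zeta\in[0,2]$. By Laplace inversion, the left side is the density of $Q$ at zero for $j=0$. For $j\ge1$ it equals $\mathbb E[Q^{j-1};Q>0]/(j-1)!$.

For an exactly Gaussian variable $\mathcal N(-q,B)$, formula (A2) holds without error, with $\zeta=r+2$. The two values of $\log M(z_0)$ differ by $O(N^{-\delta}(1+r^2))$. Comparing the two formulas proves item 1, and shows that $\theta\asymp z_0$.

For a function $\phi$ on the contour, define
$$\langle\phi\rangle=\frac{\int\phi(z)M(z)\,dz/z}{\int M(z)\,dz/z}.$$
By (A1) and (A2),
$$|\langle\phi\rangle|\le C_k\sup_\omega|\phi(z)|(1+|\omega|)^{-k}.\tag{A3}$$
By inversion again, $\mathbb E_+$ of a polynomial in $G$ is the average $\langle\cdot\rangle$ of its tilted expectation.

Since $u_i+\rho m_i(z)/N=u_i/(1-zd_i)$, we get $\Lambda_i=\Lambda(d_i)$, where $\Lambda(d)=\langle(1-zd)^{-1}\rangle$ is real. On the contour, $|z|\le C\theta(1+|\omega|)$, and $|1-zd|\ge\frac12$ for $|d|\le5\rho/N$. Also $\langle z\rangle=\theta$. So (A3) gives
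$$\Lambda(d)=1+O(\eta),\qquad\Lambda'(d)=\theta(1+O(\eta)).$$
Integrating $(\log\Lambda)'$ from $d_1$ to $d_i$ proves item 2.

Finally, $|m_i(z)-m_i(z_0)|\le4|\omega||v_i|/\sqrt B$, and
$$\mathbb E_+\xi_i\xi_l=\delta_{il}\Lambda_i+\langle m_im_l\rangle-\langle m_i\rangle\langle m_l\rangle.$$
With (A3), this gives the covariance in item 3. It also gives $|\mathbb E_+G|\le C(1+z_0\sqrt B)\le C\sqrt N$. For a unit vector $w$, the tilted mean of $w\cdot(G-m(z_0))$ has modulus at most $4|\omega|$, and its tilted variance has modulus at most $2$. Applying (A3) to its even moments completes the proof. ∎

## Appendix B: The error terms

We prove Lemma 2. Write $Y\prec Y'$ if, for all $\chi,K>0$ and large $N$, the inequality $|Y|\le N^\chi Y'$ holds for all values of the parameters with probability at least $1-N^{-K}$. All processes are stopped at $n_*$. Before that index, (7) and (9) give
$$T\prec(1+s)^{-1},\qquad F\prec R_1(s),\qquad\int_s^{s_*}F\prec R(s).$$

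**A martingale bound.** Let $\Delta_k$, $k\le N^2$, be martingale differences whose conditional $L^m$ norms are at most $C_m\beta_k$ for every $m$. Assume that $\beta_k$ is predictable and $\sum\beta_k^2\le e^N$. Then, uniformly in $n$,
$$\sum_{k<n}\Delta_k\prec\Big(e^{-N}+\sum_{k<n}\beta_k^2\Big)^{1/2}.\tag{B1}$$
To see this, stop just before $\sum\beta_k^2$ exceeds a level $V$. The Burkholder–Rosenthal inequality [12] bounds the $L^m$ norm of the maximum by $C_m'\sqrt V$. Now use Markov's inequality and a union bound over $O(N)$ dyadic levels. We call $\sum\beta_k^2$ the *bracket*.

Below, some weights depend on a terminal clock value such as $s+x$. We first take this value on a deterministic grid of mesh $N^{-10}$, and keep only the steps with $s_{k+1}$ below it. The weights are then predictable, since $s_{k+1}$ is determined by the first $k$ accepted moves. A union bound and rounding give the estimates at all clock points. Interpolating between clock points costs a further error $\prec N^{-\delta}$ times the scale of the quantity concerned.

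**The energy.** By Lemma 1, $|u+\rho G/N|^2-1\prec N^{-1/2}$. The variable $2\rho Q/N$ in (6) has conditional mean $\eta D$ and conditional $L^m$ norms $O(T/N)$. The bracket from time $s$ onward is at most
$$\sum_{s_k\ge s}(T_k/N)^2\le\frac1{\rho^2N}\int_s^{s_*}T^3\prec\frac1{N(1+s)^2}.$$
This proves (11).

**Single modes.** Let $\Pi_i(n)=\prod_{k<n}\pi_i(k)$. By (8), $X_i/\Pi_i$ is a martingale. We have $X_i(0)^2\prec1/N$ and $\pi_i^2\le e^{-\eta y_i/2}$. Hence (B1) gives
$$NX_i(s)^2\prec e^{-sy_i/2}+\int_0^sF(w)e^{-(s-w)y_i/2}\,dw.$$
Splitting the integral at $s/2$,
$$X_i(s)^2\prec V_i(s):=\frac1N\Big(e^{-sy_i/4}+\frac{R(s)}{1+sy_i}\Big).\tag{B2}$$
The function $V_i$ decreases, and
$$e^{-(s-w)y_i/2}V_i(w)\le CV_i(s)\quad(w\le s),\qquad\sum_iy_i^jV_i(s)\prec R_j(s).\tag{B3}$$
For the first inequality, treat $w\le s/2$ and $w>s/2$ separately. The second follows from (4) and $y_i/(1+sy_i)\le5/(1+s)$.

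**The generating function.** Square (8) and use item 3 of Lemma 1. We have $b^2v_i^2/B\le CN^{-1-\delta}X_i^2$ and $1/N=\eta T/\rho^2$. Therefore
$$X_i(n+1)^2=e^{-\eta y_i}X_i(n)^2+\frac{\eta F}N+\mathrm{err}_i+2b\pi_iX_i\xi_i+b^2(\xi_i^2-\mathbb E_+\xi_i^2),$$
where
$$\mathrm{err}_i\prec N^{-\delta}\eta\Big(y_i+\frac1{1+s_n}\Big)V_i(s_n).$$
Multiply by $y_i^je^{-(s+x-s_{n+1})y_i}$, and sum over $i$ and over the steps between $s^\circ$ and $s$. The first two terms produce the initial term and the integral in (12), the latter up to a factor $1+O(N^{-\delta})$. In the remaining terms we may drop the factor $e^{-xy_i}\le1$.

By (B3), the terms $\mathrm{err}_i$ contribute
$$\prec N^{-\delta}\sum_iy_i^jV_i(s)\int_0^se^{-(s-w)y_i/2}\Big(y_i+\frac1{1+w}\Big)dw\prec N^{-\delta}R_j(s).$$

The martingale that is linear in $\xi$ has bracket
$$\prec\sum_iy_i^jV_i(s)\cdot\frac{y_i^j}N\int_{s^\circ}^sF(w)e^{-(s-w)y_i}\,dw\prec R_j(s)^2\,\frac{R(s^\circ)}{NR(s)}.$$
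Here we bounded the integral by $R(s^\circ)e^{-sy_i/2}+R(s)/(1+sy_i)$. The last ratio is $O(N^{-1/4})$ if $s\le\sqrt N$. It is $O(N^{-3/8})$ if $s^\circ=\hat s$.

The quadratic martingale has increments with conditional $L^m$ norms $O(\eta FW_j(s-s_n))$. Splitting at $s/2$ shows that both $F(w)W_j(s-w)$ and its integral over $[0,s]$ are $\prec R_j(s)$. The bracket is therefore $\prec N^{-\delta}R_j(s)^2$.

If $s^\circ=\hat s$, the initial term is exactly $\mathcal W_j(s+x)$. If $s^\circ=0$, write $X(0)$ as a normalized Gaussian vector. The initial term then differs from $W_j(s+x)$ by
$$\prec N^{-1}\Big(\sum_iy_i^{2j}e^{-2sy_i}\Big)^{1/2}\prec\frac{R_j(s)}{\sqrt{NR(s)}}\le CN^{-1/8}R_j(s).$$
This proves (12).

**The correlation.** Write (8) as
$$X_i(n+1)=e^{-\eta y_i/2}X_i(n)+O(\eta^2y_i)X_i(n)+b\xi_i.$$
Iterate from $s$ to $s'$ and take the scalar product with $X(s)$. The main term is $U_0(s,(s'-s)/2)$. By (B2), the drift errors are $\prec N^{-\delta}\sum_iV_i(s)\prec N^{-\delta}R(s)$. The martingale has bracket $\prec N^{-1}Z(s)\int_s^{s'}F\prec R(s)^2/N$. This proves (13). ∎

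## Appendix C: The amplitudes of the top modes

We prove Lemma 3. The first application of Section IV A–D has two consequences on the original probability space. First, with probability tending to one, $s_*>\sqrt N$ and, on $[0,\sqrt N]$,
$$Z\ge\frac R{\log N},\qquad B\ge\frac1{(1+s)\log N}.$$
Second, $\int_0^{\hat s}F\to\Omega-1$ in probability. By the first consequence and (B2), with probability tending to one,
$$\max_i\,\sup_{s\le\hat s}\frac{v_i^2}B\le\max_i\,\sup_{s\le\hat s}\frac{25X_i^2}{ZB}\le N^{-1/4}.\tag{C1}$$

Let $k_N=\lfloor N^{1/6}\rfloor^2$. By (3) we may assume $y_{k_N}\asymp N^{-4/9}$. Then $\hat sy_i=o(1)$, and $\Pi_i=1+o(1)$ up to time $\hat s$, uniformly for $i\le k_N$.

Consider the martingales $Y_i=\sqrt NX_i/\Pi_i$, $i\le k_N$. Stop them at $\hat s$, at $s_*$, or just before $\int_0^sF$ exceeds $\Omega$, whichever comes first. With probability tending to one they stop at $\hat s$. Denote their final values by $\hat Y_i$. Then, for $s\ge\sqrt N$,
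$$\mathcal W_j(s)=\frac{1+o(1)}N\sum_{i\le k_N}\hat Y_i^2y_i^je^{-sy_i}+O\big(e^{-cN^{1/18}}\big).\tag{C2}$$

By Lemma 1, (8) and (C1), the predictable covariation of $Y_i$ and $Y_l$ tends in probability to $(\Omega-1)\delta_{il}$, uniformly in $i,l\le k_N$. Since $\eta F=\rho^2Z/N=O(N^{-1}\log N)$, the conditional fourth moments of the increments have sum $O(N^{-1}\log N)$.

These are the hypotheses of the martingale central limit theorem [12, Corollary 3.1]: convergence of the predictable covariations to constants, and a conditional Lindeberg condition. They persist after conditioning on any event that depends only on $J$ and $X(0)$ and has probability bounded below. Hence any fixed number of the variables $\hat Y_i-Y_i(0)$ are asymptotically independent $\mathcal N(0,\Omega-1)$, and asymptotically independent of the spectrum and of the initial values. The initial values are asymptotically independent standard Gaussians, independent of the spectrum. Thus
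$$\big(N^{2/3}y_k,\ \hat Y_k\big)_k\Rightarrow\big(\ell_k,\ \sqrt\Omega\,\gamma_k\big)_k.\tag{C3}$$

It remains to control large indices. Put $\Sigma_k=\sum_{i\le k}Y_i^2$ for $k\le k_N$. Its initial value has mean $k$ and variance at most $2k$. Its final compensator is $k(\Omega-1+o(1))$ in probability, uniformly in $k$. Doob's inequality gives $\mathbb E\sup_n\Sigma_k\le Ck$. By item 3 of Lemma 1, its martingale part has second moment at most
$$C\,\mathbb E\sum_n\big(\eta F\,\Sigma_k+(\eta F)^2k^2\big)\le Ck.$$
Apply Chebyshev's inequality at the squares $k=l^2$, and use monotonicity in $k$. For every $\chi>0$ this gives
$$\lim_{K\to\infty}\limsup_N\mathbb P\Big(\max_{K\le k\le k_N}\Big|\frac1k\sum_{i\le k}\hat Y_i^2-\Omega\Big|>\chi\Big)=0.\tag{C4}$$

Now include (C2)–(C4) in the coupling. Since $\gamma_1\ne0$, we have $\sum_{i\le k}\hat Y_i^2\asymp k$ for all $k\le k_N$. Summation by parts in (C2) gives the bounds (4) for $\mathcal W_j$. For $j\ge1$, use $y_1=0$ and $y^je^{-sy}\le Cs^{-j}e^{-sy/2}$.

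The same bound controls the tails of the sums, so (C3) gives the second and third limits in the lemma. For $\sqrt N\le s\ll N^{2/3}$, relations (3) and (C4) show that the measures
$$s^{3/2}N^{-1}\sum_{i\le k_N}\hat Y_i^2\,\delta_{sy_i}$$
converge vaguely to $\Omega\pi^{-1}\sqrt y\,dy$. Their distribution functions are bounded by $C(1+y^{3/2})$. Comparison with (5) gives the first limit. ∎

## References

[1] L. L. Bonilla, F. G. Padilla, G. Parisi and F. Ritort, *Closure of the Monte Carlo dynamical equations in the spherical Sherrington-Kirkpatrick model*, arXiv:cond-mat/9602147; see also their letter, arXiv:cond-mat/9508004.

[2] L. L. Bonilla, F. G. Padilla and F. Ritort, *Aging in the linear harmonic oscillator*, arXiv:cond-mat/9706303.

[3] A. Crisanti and F. Ritort, *Violation of the fluctuation-dissipation theorem in glassy systems: basic notions and the numerical evidence*, arXiv:cond-mat/0212490.

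[4] L. F. Cugliandolo and D. S. Dean, *Full dynamical solution for a spherical spin-glass model*, arXiv:cond-mat/9502075.

[5] G. Ben Arous, A. Dembo and A. Guionnet, *Aging of spherical spin glasses*, Probab. Theory Relat. Fields **120**, 1 (2001).

[6] Y. V. Fyodorov, A. Perret and G. Schehr, *Large time zero temperature dynamics of the spherical p=2-spin glass model of finite size*, arXiv:1507.08520.

[7] D. Barbier, P. H. de Freitas Pimenta, L. F. Cugliandolo and D. A. Stariolo, *Finite size effects and loss of self-averageness in the relaxational dynamics of the spherical Sherrington-Kirkpatrick model*, arXiv:2103.12654.

[8] B. Jourdain, T. Lelièvre and B. Miasojedow, *Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit*, arXiv:1210.7639; see also arXiv:1212.5517.

[9] J. Kuntz, M. Ottobre and A. M. Stuart, *Diffusion limit for the random walk Metropolis algorithm out of stationarity*, arXiv:1405.4896.

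[10] B. Landon and P. Sosoe, *Fluctuations of the overlap at low temperature in the 2-spin spherical SK model*, arXiv:1905.03317.

[11] B. Landon, *Free energy fluctuations of the 2-spin spherical SK model at critical temperature*, arXiv:2010.06691.

[12] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application* (Academic Press, 1980).
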